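\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of a Schedulability Condition for Real-time Data Collection in Wireless Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the scheduling of periodic data collection queries in multi-hop Wireless Sensor Networks (WSNs). A theorem of Xu, Li and Song states that queries of total load at most $0.69/(c_2c_3)$ are schedulable, provided that every relative deadline is at least $2c_2TR$. Here $c_2$ and $c_3$ depend on the interference model, $T$ bounds the periods, and $R$ is the network radius. Their construction combines a connected dominating set, time shares proportional to relay loads, and rate-monotonic priorities. We give a short proof that needs none of these: packets follow shortest paths and advance one hop per time frame, and a single count shows that they fit. The proof covers the protocol model, the RTS/CTS model, and the physical model with a connected reduced graph. Under RTS/CTS it gives the stated value $c_3=200$ for interference ranges up to five times the transmission range, and we show that this value requires some bound on the range.
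\end{abstract}

\section{Introduction}
\label{sec:introduction}

A wireless sensor network (WSN) used for control must bring fresh readings to a sink again and again, each within a deadline. Most readings need several hops, and nearby transmissions interfere. It is therefore useful to have a simple test which certifies that a given set of periodic queries can be served in time.

Xu, Li and Song \cite{xls} gave such a test. Their main theorem (Theorem~2 of \cite{xls}) guarantees a schedule when the load at the sink is below a constant that depends on the interference model, and the deadlines satisfy the lower bound in their Lemma~3. Their schedule has four phases. It routes over a connected dominating set (CDS) and builds a transmission plan for each node. It then colors a grid of regions and shares the time of each region according to relay loads. Finally, it orders the packets at each node by rate-monotonic priorities. The guarantee rests on a bound on the size of the CDS in a region, the utilization bound of Liu and Layland \cite{ll}, and a separate lemma on end-to-end delay. The proofs are deferred to a technical report that we have not seen, so our comparison is with the argument as set out in \cite{xls}.

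This paper makes two contributions. First, we give a short and self-contained proof of this sufficient condition (Theorem~\ref{thm:main}), using a different schedule. Of the original construction we keep only the grid coloring. Every packet makes \emph{exactly one hop per frame}. The traffic of a source on any link of its route is then its release pattern, shifted by a whole number of frames. Hence the delay is known in advance and there are no queues or priorities to analyze. It remains only to count the transmissions in one region during one frame.

Second, the same count with a shorter frame gives a delay bound in which the periods do not appear (Corollary~\ref{cor:better}). Under the protocol model, it both admits a larger load and meets tighter deadlines than the original theorem.

\textbf{Related Work:}
The closest work is \cite{xls}, from which we take the model, the theorem and the coloring. The other two ideas we use are also known. Holding a packet until the next frame, so that traffic stays smooth along its route, is Golestani's stop-and-go queueing \cite{golestani}; it has been proposed for sensor networks in \cite{sgmh}. Chen \emph{et al.} \cite{chen} showed that breadth-first search (BFS) trees give order-optimal collection capacity under the protocol model. We owe to that work the idea that a shortest path has few nodes in any interference region. What we add is the observation that these ideas give the theorem of \cite{xls} directly, for arbitrary periods, release times and packet lengths.

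Delay guarantees under interference have also been approached by optimizing the order of links within a frame \cite{dv}, and recently by generalized pinwheel scheduling \cite{jm}. Those methods aim at tight deadlines. For the deadlines considered here, any order within a slot will do.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:col} contains the schedule and the proof, and Section~\ref{sec:conclusion} concludes.

\section{System Models}
\label{sec:model}

The network is a connected graph $G=(V,E)$ on a finite set of at least two points in the plane, with sink $v_s$. Distances are scaled so that two nodes are adjacent exactly when they are at distance at most $1$. Let $R\ge1$ be the radius of $G$ in hops, so that every node is within $2R$ hops of the sink. A node takes part in at most one transmission at a time. Concurrent transmissions must also obey one of three models.

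In the \emph{Protocol Interference Model} (PrIM), with interference range $\rho\ge1$, each receiver must be farther than $\rho$ from every sender but its own. In the \emph{RTS/CTS model}, both ends of each active link must be farther than $\rho$ from both ends of every other active link. In the \emph{Physical Interference Model} (PhIM), a transmission from $u$ to $v$ succeeds if
\[
\frac{P\|u-v\|^{-\kappa}}{N_0+\sum_{w}P\|w-v\|^{-\kappa}}\ge\beta ,
\]
where $w$ runs over the other active senders, $\kappa>2$, and $P,N_0,\beta>0$. The maximum transmission radius is $r=(P/(N_0\beta))^{1/\kappa}$. As in \cite{xls,sinr}, routing under PhIM takes place in a \emph{reduced graph}, consisting of the links of length at most $\delta r$ for a fixed $\delta\in(0,1)$. In this model $G$ and $R$ refer to the reduced graph, so $\delta r=1$.

There are finitely many queries. Query $i$ has a source set $S_i\subseteq V\setminus\{v_s\}$ (data generated at the sink need no transmission). Each of its sources releases one packet at each of the times $a_i,a_i+p_i,a_i+2p_i,\dots$, where $a_i\ge0$. The packet takes time $\chi_i$ to cross a link and must reach the sink within time $d_i$ of its release. The queries are \emph{schedulable} if some routing and interference-free schedule meet all these deadlines. Fix any $T\ge\max_i p_i$ and put
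\[
U=\sum_i\frac{|S_i|\chi_i}{p_i},\qquad B=\sum_i|S_i|\chi_i .
\]
We call $U$ the \emph{load}. Note that $B\le UT$.

\section{Real-time Schedule for Data Collections}
\label{sec:col}

We recall the upper bound on the load, describe the schedule, and then prove the sufficient condition.

\subsection{A Necessary Condition for Schedulability}

The following bound from \cite{xls} serves only as a benchmark.

\begin{theorem}\label{thm:nec}
Every schedulable set of queries has $U\le1$.
\end{theorem}
\begin{IEEEproof}
The sink receives one packet at a time, and the packets due by time $t$ occupy it for time $Ut-O(1)$. Hence $Ut-O(1)\le t$. Let $t\to\infty$.
\end{IEEEproof}

\subsection{An Algorithm for Scheduling Queries}

Partition the plane into square \emph{regions} $[x\lambda,(x+1)\lambda)\times[y\lambda,(y+1)\lambda)$, $x,y\in\mathbb Z$, of side
\[
\lambda=\begin{cases}
\rho+1&\text{under PrIM,}\\
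\rho+2&\text{under RTS/CTS,}\\
\min\{r,7\}&\text{under PhIM.}
\end{cases}
\]
(Under PhIM, \cite{xls} takes $\lambda=r$ and leaves the number of colors below as an unspecified constant. Our choice differs only when $\delta<1/7$.) Call a coloring of the regions \emph{valid} if any links whose senders lie in distinct regions of one color can be active together. The next lemma is standard; we prove it for completeness.

\begin{lemma}\label{lem:color}
Coloring region $(x,y)$ by $(x\bmod K,\,y\bmod K)$ is valid for $K=2$ under PrIM and RTS/CTS. Under PhIM it is valid for some $K\ge3$ depending only on $\kappa,\beta,\delta$.
\end{lemma}
\begin{IEEEproof}
Senders in distinct regions of one color are more than $(K-1)\lambda\ge2$ apart, and links have length at most $1$. So the links share no node, and the triangle inequality settles the first two models.

Under PhIM, fix a link. The other regions of its sender's color form square rings $j=1,2,\dots$ of $8j$ regions each. Ring $j$ is at distance at least $(jK-1)\lambda-1\ge j(K-2)$ from the receiver. The interference is therefore at most $8P(K-2)^{-\kappa}\sum_{j\ge1}j^{1-\kappa}$. The series converges, so for large $K$ this is at most $P(1-\delta^\kappa)/\beta=P/\beta-N_0$. The signal is at least $P$, so the transmission succeeds.
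\end{IEEEproof}

Fix any valid coloring with $c_2\ge4$ colors. By Lemma~\ref{lem:color} we may take $c_2=4$ under PrIM and RTS/CTS and a constant under PhIM, as in \cite{xls}.

The \emph{route} of a source is its path to the sink in a BFS tree rooted at $v_s$. Cut time into \emph{frames} $[mF,(m+1)F)$, $m=0,1,\dots$, and cut each frame into $c_2$ equal \emph{slots}, one for each color. The schedule has one rule:
\begin{quote}
\emph{A packet released in frame $k$ crosses the $j$-th link of its route in frame $k+j$, for $j=1,2,\dots$}
\end{quote}
Algorithm~\ref{alg:frame} carries out this rule. It never splits a packet or interrupts a transmission.

\begin{algorithm}[t]
\caption{One hop per frame}\label{alg:frame}
\KwIn{routes, a valid coloring, a frame length $F$}
\For{each frame $m$ and each region $g$}{
list the transmissions that the rule assigns to frame $m$ and whose senders lie in $g$\;
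perform them back to back, in any order, from the start of the slot of $g$'s color\;
}
\end{algorithm}

\subsection{Sufficient Conditions for Schedulability}

\begin{lemma}\label{lem:path}
A shortest path of $G$ has at most $2\lceil\sqrt2\lambda\rceil^2$ nodes in any region.
\end{lemma}
\begin{IEEEproof}
Cut the region into $\lceil\sqrt2\lambda\rceil^2$ squares of diameter at most $1$. If one square held three nodes of the path, the first and the last would be adjacent, and the path could be shortened.
\end{IEEEproof}

\begin{lemma}\label{lem:frame}
Suppose that each route has at most $L$ links and at most $h$ senders in any one region. If
\begin{equation}\label{eq:fit}
c_2h\,(UF+B)\le F,
\end{equation}
then Algorithm~\ref{alg:frame} is interference-free and delivers every packet within time $(L+1)F$ of its release.
\end{lemma}
\begin{IEEEproof}
Fix a frame $m$ and a region $g$, and consider a source of query $i$. In frame $m$, the $j$-th link of its route carries those of its packets for this query that were released in frame $m-j$. There are at most $F/p_i+1$ of them. At most $h$ links of the route have their sender in $g$. Summing over all queries and sources, the transmissions listed for $g$ take total time at most
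\[
\sum_i|S_i|\,h\Big(\frac F{p_i}+1\Big)\chi_i=h(UF+B)\le\frac F{c_2}.
\]
So they fit in the slot. At any moment, then, the active senders lie in distinct regions of one color, and all transmissions succeed.

Each hop of a packet takes place in a later frame than its release and its previous hop, so the packet is present when it is to be sent. A packet released in frame $k$ reaches the sink by the end of frame $k+L$.
\end{IEEEproof}

The sufficient condition of \cite{xls} now follows by choosing $F$.

\begin{theorem}\label{thm:main}
Let
\[
c_3=\begin{cases}
8(\rho+4)^2&\text{under PrIM,}\\
200&\text{under RTS/CTS with }\rho\le5,\\
8(\rho+4)^2&\text{under RTS/CTS with }\rho>5,\\
200&\text{under PhIM.}
\end{cases}
\]
A set of queries with $d_i\ge2c_2TR$ for all $i$ is schedulable if
\[
\sum_i\frac{|S_i|\chi_i}{p_i}\le\frac{0.69}{c_2c_3}.
\]
\end{theorem}
\begin{IEEEproof}
The bound in Lemma~\ref{lem:path} is at most $200$ when $\lambda\le7$, and at most $4(\lambda+1)^2\le8(\rho+4)^2$ when $\lambda\le\rho+2$. So we may take $h=c_3$ and $L=2R$ in Lemma~\ref{lem:frame}. Let $F=2.5\,T$. Then (\ref{eq:fit}) holds, because $B\le UT$ gives
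\[
c_2c_3(UF+B)\le0.69\,(F+T)=2.415\,T<F.
\]
Every packet therefore arrives within time $(2R+1)F\le7.5\,TR\le2c_2TR$ of its release.
\end{IEEEproof}

The hypothesis on $d_i$ is that of Lemma~3 of \cite{xls}, from which the theorem there is deduced, although its statement does not repeat it. Some such hypothesis is needed, since no schedule meets a deadline $d_i<\chi_i$.

In \cite{xls}, $c_3$ is also described as one plus the largest number of CDS nodes in a region. The proof covers this reading too, for any CDS routing tree of depth at most $2R$. Indeed, Lemma~\ref{lem:frame} holds for arbitrary routes, and on a route in such a tree every sender but the first lies in the CDS.

With BFS routes, a shorter frame gives more.

\begin{corollary}\label{cor:better}
Let $h=2\lceil\sqrt2\lambda\rceil^2$. If $0<U\le1/(2c_2h)$, then all packets can be delivered within time $2c_2hB(2R+1)$ of their release, which is at most $(2R+1)T$.
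\end{corollary}
\begin{IEEEproof}
Take $F=2c_2hB\le2c_2hUT\le T$. Both $c_2hUF$ and $c_2hB$ are at most $F/2$, so Lemma~\ref{lem:frame} applies.
\end{IEEEproof}

Under PrIM with $c_2=4$, this admits load $1/(32(\rho+2)^2)$ with delay $(2R+1)T$. Theorem~\ref{thm:main} admits load $0.69/(32(\rho+4)^2)$ with delay $8RT$.

Finally, a winding path like the one in \cite{xls} shows that $c_3$ must grow quadratically with $\rho$. For an integer $q\ge2$, place nodes at the points $(x,2y)$ with $x,y\in\{0,\dots,q-1\}$. Join consecutive rows by one further node, alternately at the right and left ends. The resulting graph is a path with $q^2+q-2\ge q^2$ links, and all distances are below $3q$. Put the sink at one end and a single source at the other, and let $\rho=3q$. Under PrIM or RTS/CTS only one link can be active at a time. Each packet thus occupies the network for time at least $q^2\chi_1$, and schedulability forces $U\le1/q^2=9/\rho^2$, whatever the deadline.

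This also explains the two RTS/CTS cases in Theorem~\ref{thm:main}. The value $200$, which equals $8(\rho+4)^2$ at $\rho=1$, is stated in \cite{xls} without specifying $\rho$. It cannot hold with $c_2=4$ for all $\rho$, because $1/q^2<0.69/800$ once $q\ge35$.

\section{Conclusions}
\label{sec:conclusion}

Under its deadline hypothesis, the schedulability condition of Xu, Li and Song follows from the grid coloring and two facts. A shortest path has few nodes in each region, and traffic that advances one hop per frame keeps the rate at which it was released. One inequality then accounts for both load and delay, and neither a dominating set nor rate-monotonic analysis is needed.

\end{document}
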